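# Dimension-Free Inference on Network Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent distance models summarize a network by the curvature of a space whose dimension is unknown. We determine what can be inferred about this curvature when the dimension is left unrestricted. We construct a confidence set that has finite-sample coverage for all dimensions, latent positions and node effects. When the nodes fill a region of the latent space, its diameter is $O(\eta+\sqrt{\log n/n})$, where $\eta$ is the gap between the largest node effect in the region and the largest value the model allows. This rate is minimax optimal. One maximally gregarious node is therefore enough, and no cliques or midpoints need to be found. When all effects are bounded away from their upper limit, curvature is not identified. When they are low enough, spherical, Euclidean and hyperbolic spaces can generate exactly the same distribution of networks. Under independent sampling, consistent dimension-free inference is possible if and only if the network has cliques of more than logarithmic size. We also obtain finite-sample tests for constant curvature and for changes in curvature.

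## 1 Introduction

A network records which pairs among $n$ nodes are connected. Latent distance models place the nodes on a manifold, let nearby nodes connect more often, and give each node an effect that measures its gregariousness. The curvature of the manifold is then read as a summary of the network, with positive curvature suggesting closed groups and negative curvature suggesting hierarchy. This reading is useful only if it does not depend on a dimension that the analyst happened to choose.

Wilkins-Reeves and McCormick (2022) recover curvature from the three sides and one median of a triangle, through an equation that is the same in every dimension $p$. They estimate the four lengths from the edges between cliques. The dimension reappears in the accuracy of the method. Cliques of size $\ell$ give a nominal error of $1/\ell$, and the clique sizes they consider stay below $n^{1/(p+2)}$. Their limit theory also holds the latent space fixed. A basic question is left open: if a network looks hyperbolic in a few dimensions, can the data rule out that it is flat or spherical in more?

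The answer depends on the most gregarious node. Call a node *saturated* if its effect takes the largest value the model allows. We prove four results.

1. If no node is close to saturation, curvature is not identified, and for low effects neither is its sign (Theorem 1).
2. There is a confidence set that is valid in all dimensions at every sample size. Given one saturated node, its diameter has order $\sqrt{\log n/n}$, whatever the true dimension (Theorems 2 and 3).
3. This rate is optimal, as is the linear penalty for a node that is only nearly saturated (Theorem 4).
4. In sparse networks, a bound on the dimension can replace the saturated node. Up to a logarithm, the critical bound lies between two powers of the mean degree (Theorem 6).

Section 2 states these results, and Section 3 applies them to testing. All proofs are in Appendix A.

### 1.1 Literature Review

Latent distance models go back to Hoff et al. (2002), and curved versions are studied by Krioukov et al. (2010) and Smith et al. (2019). The closest work is that of Wilkins-Reeves and McCormick (2022) and Lubold et al. (2023), who infer geometry from distances between cliques in the model used here. Li, Xu and Zhu (2023) give rates for maximum likelihood estimation of hyperbolic curvature, in a fixed dimension and without node effects. Huang et al. (2025) reconstruct general Riemannian distances at rates that depend on the dimension. Kume et al. (2026) select curvature and dimension together from a distance matrix. Papamichalis and Ruane (2026) study how well three-dimensional geometries can be told apart. These works do not give coverage uniformly over the dimension. That requirement is a form of honesty in the sense of Li (1989) and Low (1997).

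Theorem 1 concerns the additive constant problem of multidimensional scaling (Torgerson, 1952). Cailliez (1983) found the smallest constant beyond which a given finite dissimilarity matrix becomes Euclidean. We need a constant that does not grow with the number of points, and curved targets. The case in which both spaces are flat follows from Schoenberg (1938).

Our use of positive semidefiniteness to exclude all higher dimensions at once is in the spirit of Connelly (1982). The lower bounds use standard devices, namely moment matching by Gauss quadrature (see Wu and Yang, 2020) and second moments for planted partitions (see Banks et al., 2016).

## 2 Methods

### 2.1 Geometric Environment

Let $\mathcal M^p(\kappa)$, $p\ge2$, be the sphere, Euclidean space or hyperbolic space of dimension $p$ and curvature $\kappa$. We call these the canonical manifolds. Put

$$\operatorname{cs}_\kappa t=\cos(\sqrt\kappa\,t),\qquad \operatorname{sn}_\kappa t=\frac{\sin(\sqrt\kappa\,t)}{\sqrt\kappa},\qquad V_\kappa(t)=\frac{1-\operatorname{cs}_\kappa t}{\kappa},$$

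$$\Gamma_\kappa(r,s,t)=V_\kappa(r)+V_\kappa(s)-\kappa V_\kappa(r)V_\kappa(s)-V_\kappa(t).$$

These are entire functions of all their arguments, including $\kappa$. We use two classical facts about $\mathcal M^p(\kappa)$.

- **(A1) Law of cosines.** Fix a base point $o$ and let $r_x=d(o,x)$. Let $X(x)$ be $\operatorname{sn}_\kappa r_x$ times the unit tangent vector at $o$ that points to $x$. Then $\langle X(x),X(y)\rangle=\Gamma_\kappa(r_x,r_y,d(x,y))$.
- **(A2) Crofton formula** (Santaló, 1976). There is an isometry-invariant measure $\Lambda$ on half-spaces $H$ such that $d(x,y)=\int(1_H(x)-1_H(y))^2\,d\Lambda(H)$.

Fact (A1) has a converse. Take proposed distances $r_i>0$ to a base point and $d_{ij}$ among $n$ further points, all below $\pi/\sqrt\kappa$ if $\kappa>0$. If the matrix $\Gamma_\kappa(r_i,r_j,d_{ij})$ is positive semidefinite, then factorizing it gives directions that realize these distances in $\mathcal M^n(\kappa)$.

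A *configuration* on a complete Riemannian manifold consists of positions $z_i$ and effects $\nu_i\le0$, for $i=1,\dots,n$ with $n\ge2$. It defines the matrix

$$Q_{ij}=\exp\{\nu_i+\nu_j-d(z_i,z_j)\},\qquad 1\le i,j\le n. \tag{1}$$

The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli$(\rho Q_{ij})$ variables. Node $i$ is saturated if $\nu_i=0$.

The number $\rho\in(0,1]$ is known. The model of Wilkins-Reeves and McCormick has $\rho=1$, and smaller values describe edges sampled at a known rate. Any unknown level of sparsity is carried by the effects.

Let $\mathcal Q(\kappa)$ be the set of matrices (1) that arise from configurations on $\mathcal M^q(\kappa)$ for some $q$.

**Definition.** A confidence set $\mathcal C(A)\subset\mathbb R$ is *dimension-free at level $1-\alpha$* if $P_Q(\kappa\in\mathcal C)\ge1-\alpha$ for every $\kappa\in\mathbb R$ and every $Q\in\mathcal Q(\kappa)$.

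### 2.2 Identifying Curvature

Suppose that every effect is at most $-c/2$. We may then raise each effect by $c/2$ and add $c$ to every distance between distinct nodes. The law of $A$ does not change, but the geometry may.

For a subset $D$ of a manifold, say that $d+c$ is *realizable in curvature $\kappa$* if the following holds. For every $n$ and all $z_1,\dots,z_n\in D$, there are $z'_1,\dots,z'_n\in\mathcal M^n(\kappa)$ with $d(z'_i,z'_j)=d(z_i,z_j)+c$ for all $i\ne j$.

**Theorem 1 (Additive Constants).**

(a) Let $D\subset\mathcal M^p(\kappa_0)$ be compact, with $\kappa_0\le0$. There is $\gamma>0$ such that $d+c$ is realizable in curvature $\kappa$ whenever $0<c\le\gamma$ and $|\kappa-\kappa_0|\le\gamma c$.

(b) Let $D=\mathcal M^p(\kappa_0)$ with $\kappa_0>0$. For every $c>0$, $d+c$ is realizable in curvature $(\kappa_0^{-1/2}+2c/\pi)^{-2}$.

(c) Let $D$ be a compact subset of a Euclidean space, a hyperbolic space or an open hemisphere, or a sufficiently small ball around a point of any Riemannian manifold. There are $c,\gamma>0$ such that $d+c$ is realizable in every curvature $\kappa\in[-\gamma,\gamma]$.

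The constants do not depend on $n$. By part (c), a model on a bounded hyperbolic region whose effects all lie below a fixed threshold has the same law as a flat model and as a spherical model. The proof is in Section A.2.

### 2.3 Estimating Curvature

We invert two goodness-of-fit checks. Let $Y=A/\rho$ and

$$\epsilon=2\sqrt\lambda+\lambda,\qquad \lambda=\frac{\log(2n^2/\alpha)}{n\rho}.$$

For a matrix $R$, let $R^{(i)}$ be $R$ without row and column $i$, and let $R_i\in\mathbb R^{n-1}$ be row $i$ without its diagonal entry. Among positive semidefinite matrices with diagonal entries at most one, let $\widehat Q^{(i)}$ be closest to $Y^{(i)}$ in operator norm, with ties broken by a fixed rule. A matrix $Q$ *passes* if

$$\|Y-Q\|_{\rm op}\le n\epsilon\qquad\text{and}\qquad (Y_i-Q_i)^\top\widehat Q^{(i)}(Y_i-Q_i)\le n^2\epsilon^2\quad\text{for all }i. \tag{2}$$

The first check concerns the whole network. The second compares each node's residuals with the structure seen among the other nodes. Define

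$$\widehat{\mathcal C}=\{\kappa\in\mathbb R:\ \text{some }Q\in\mathcal Q(\kappa)\text{ passes}\}.$$

This set depends only on $A$, $\rho$ and $\alpha$.

**Theorem 2 (Coverage).** For every configuration on every manifold, the true matrix $Q$ passes with probability at least $1-\alpha$. Hence $\widehat{\mathcal C}$ is dimension-free at level $1-\alpha$.

For the set to be short, the nodes must be spread out. Fix a distribution $F$ on the manifold with a density that is positive on a connected open set $U$. Fix also a compact set $U_0\subset U$ and a number $\bar\nu<\infty$. We consider configurations such that

- **(B1)** the empirical distribution of the positions is within Prokhorov distance $h$ of $F$;
- **(B2)** $\nu_i\ge-\bar\nu$ for all $i$.

The distance from saturation is
$$\eta=\min\{|\nu_i|:z_i\in U_0\}.$$

**Theorem 3 (Length).** Let the manifold be $\mathcal M^p(\kappa_0)$. There are $h>0$ and $K<\infty$, depending only on $(p,\kappa_0,F,U,U_0,\bar\nu)$, with the following property. If (B1) and (B2) hold and $\eta+\epsilon\le h$, then with probability at least $1-\alpha$,

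$$\kappa_0\in\widehat{\mathcal C}\subset[\kappa_0-K(\eta+\epsilon),\ \kappa_0+K(\eta+\epsilon)].$$

An independent sample from $F$ satisfies (B1) with probability tending to one. Wilkins-Reeves and McCormick also draw the effects independently, from a density that is continuous and positive at zero. If $F(U_0)>0$, this gives $\eta=O_P(1/n)$. With bounded effects, $\rho=1$ and $\alpha=1/n$, every point of $\widehat{\mathcal C}$ then estimates $\kappa_0$ at the rate $\sqrt{\log n/n}$.

The idea of the proof is geometric. Any competing configuration that passes has distances close to $d(z_i,z_j)+a_i+a_j$, where $a_i$ is the increase in the effect of node $i$. In other words, node $i$ has been lifted off the manifold by $a_i$. A saturated node cannot be lifted, so it stays on the geodesics that ran through it. Geodesics in a canonical manifold do not branch, and so no other node can be lifted either. The median equation then determines the curvature. Sections A.4 and A.5 make this quantitative.

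### 2.4 Optimality and the Role of Cliques

**Theorem 4 (Lower Bounds).** Let the positions lie in a compact set $D\subset\mathcal M^p(\kappa_0)$, and let $\mathcal C$ be any dimension-free confidence set at level $1-\alpha$. The following hold with constants $\gamma>0$ that depend on neither $\mathcal C$ nor $n$.

(a) For every configuration, $\operatorname{diam}\mathcal C\ge\gamma\min\{1,|\nu_1|,\dots,|\nu_n|\}$ with probability at least $1-2\alpha$.

(b) Suppose that $n\rho/\log n\to\infty$ and that at least $\sqrt n$ positions lie in $U_0$. There are effects in $[-1,0]$ with $\eta=0$ for which $\operatorname{diam}\mathcal C\ge\gamma\sqrt{\log n/(n\rho)}$ with probability at least $1-2\alpha-o(1)$.

(c) Let $\rho=1$. Draw the positions independently from a bounded density. Independently of them, draw the effects independently from a density that is continuous and positive at zero. Then $\operatorname{diam}\mathcal C\ge\gamma n^{-1/2}(\log n)^{-2}$ with probability at least $1-2\alpha-o(1)$.

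Fix $\alpha<1/2$ and $\bar\nu\ge1$, and let $F$ have compact support with $F(U_0)>0$. By Theorem 3 and parts (a) and (b), the minimax diameter over configurations that satisfy (B1), (B2) and $\eta\le\eta_0$ has exact order

$$\eta_0+\sqrt{\frac{\log n}{n\rho}},$$

whenever this quantity is small. Part (c) shows that the exponent $1/2$ is also optimal at each fixed model of the usual kind, although such a network has of order $n^2$ edges.

Our procedure does not look for cliques, but their size tells us whether inference is possible.

**Corollary 5.** Let $\rho=1$ and $\alpha<1/2$. Draw the positions independently from a compactly supported density on $\mathcal M^p(\kappa_0)$ that is positive on some ball. Independently of them, draw the effects independently from a distribution $F_\nu$ with bounded support. The following are equivalent.

1. There are dimension-free confidence sets at level $1-\alpha$ whose diameters tend to zero in probability.
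2. The support of $F_\nu$ contains zero.
3. The size of the largest clique, divided by $\log n$, tends to infinity in probability.

### 2.5 Bounding the Dimension

Theorem 1 uses up to $n$ dimensions, so one may hope that a mild bound on the dimension removes the difficulty. Let $\widehat{\mathcal C}_q$ be defined like $\widehat{\mathcal C}$, using only configurations of dimension at most $q$.

**Theorem 6 (Dimension Bounds).**

(a) In the setting of Theorem 3, for each $t>0$ there is $h>0$ with the following property. If (B1) and (B2) hold, $q\ge p$ and $q\epsilon\le h$, then $\kappa_0\in\widehat{\mathcal C}_q\subset[\kappa_0-t,\kappa_0+t]$ with probability at least $1-\alpha$. No condition on $\eta$ is needed.

(b) Let $D$, $c$ and $\kappa$ be as in Theorem 1(a) or 1(c). Let the positions lie in a fixed finite subset of $D$, and let all $\nu_i\le-c/2$. Put $w_i=c^2\rho e^{2\nu_i}/(1-\rho e^{2\nu_i})$. If
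$$\sum_iw_i^2+\frac1q\Big(1+\sum_iw_i\Big)^2\to0,$$
then the law of $A$ is within $o(1)$ in total variation of a mixture of laws generated by configurations on $\mathcal M^q(\kappa)$.

Positions on a sufficiently fine finite set can satisfy (B1), so the two parts can be compared. Under (B1) and (B2), the mean degree has order $n\rho$. A bound $q\ll(n\rho/\log n)^{1/2}$ restores consistency. For the sets in Theorem 1(c), a bound $q\gg(1+n\rho)^2$ can leave even the sign undetermined.

The configuration with no saturated node in the proof of Theorem 4(b) has $\sum w_i=O(\log n)$ and $\sum w_i^2\to0$. For $\kappa_0\le0$, the rate $\sqrt{\log n/(n\rho)}$ therefore cannot be improved even if the dimension is known to be at most $(\log n)^3$.

## 3 Applications: Testing for Constant Curvature and for Changes

We reject constant curvature when $\widehat{\mathcal C}$ is empty.

**Corollary 7.** This test has size at most $\alpha$ over all configurations on all canonical manifolds. Suppose instead that the manifold has dimension at least two and that its sectional curvature is not constant on $U$. There is $h>0$ such that the test has power at least $1-\alpha$ whenever (B1), (B2) and $\eta+\epsilon\le h$ hold.

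With $\alpha=1/n$, both error probabilities tend to zero. The nearly saturated node may be far from the region where the curvature varies. Some condition on $\eta$ is necessary. By Theorem 1(c), no test that is valid in all dimensions has power above its level against a small Riemannian ball with low effects.

Changes over time are handled in the same way. Given $J$ networks, compute each set at level $1-\alpha/J$, and declare that two networks differ in curvature if their sets are disjoint. By a union bound, with probability at least $1-\alpha$ there is no false declaration, and every difference that exceeds the sum of the two radii in Theorem 3 is found. Positions, effects and dimensions may all change from one network to the next.

## 4 Discussion

The median equation does not involve the dimension, but a network reveals distances only up to node effects. Extra dimensions can turn this ambiguity into a change of curvature. A saturated node removes the ambiguity, and so does a bound on the dimension that is small relative to the degree. A claim that a sparse network has negative latent curvature should say what assumption of this kind it relies on.

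Three questions remain. The set $\widehat{\mathcal C}$ is defined by a nonconvex feasibility problem, and we give no polynomial-time algorithm for it. The constant $K$ comes from a compactness argument and is not explicit, although it is not needed to construct the set. Finally, Theorem 6 does not determine the exact exponent of the critical dimension.

## A Proofs of Theorems

The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

### A.1 A Lemma on Kernels

Let $D$ be one of the sets in Theorem 1(c). After enlarging it, we take $D$ to be a closed ball centered at the origin of a chart, inside a larger closed ball $D^+$. On canonical manifolds we use the projective chart, which is the Klein or gnomonic chart in the curved cases. For a small Riemannian ball we use normal coordinates and rescale the metric so that $D$ and $D^+$ have radii 1 and 2. Rescaling changes only the constants in Theorem 1(c).

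Fix $o\in D^+\setminus D$. Then $d^2$ is smooth near $D^+\times D^+$, and $r_x=d(o,x)$ is smooth near $D$.

The symbol $\omega$ denotes a finitely supported signed measure. For a kernel $k$, write $k[\omega,\omega']=\iint k\,d\omega\,d\omega'$ and $k[\omega]=k[\omega,\omega]$. We write $k\succeq k'$ if $k-k'$ is positive semidefinite. Using the Fourier transform in the chart, put
$$\|\omega\|^2=\int_{\mathbb R^p}|\hat\omega(\xi)|^2(1+|\xi|^2)^{-(p+1)/2}\,d\xi .$$
Call $k$ *coercive* if $k[\omega]\ge\gamma\|\omega\|^2$ for all $\omega$ on $D$.

Let $\mathcal K$ be the class of kernels $\phi_0+\phi_1d$ with $\phi_0,\phi_1$ smooth near $D\times D$. The *size* of such a kernel is the supremum of the derivatives of $\phi_0$ and $\phi_1$ up to a fixed, sufficiently high order. Since $d^2$ is smooth, $\mathcal K$ is an algebra that contains every entire function of $d$.

**Lemma 8.**

(i) Multiplication of $\omega$ by a smooth function is bounded for $\|\cdot\|$. For $k\in\mathcal K$ we have $|k[\omega,\omega']|\le C\operatorname{size}(k)\|\omega\|\|\omega'\|$.

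(ii) The kernels $b(x,y)=r_x+r_y-d(x,y)$ and $e^{-sd(x,y)}-e^{-s(r_x+r_y)}$, for $s>0$, are coercive.

(iii) On every canonical manifold, $e^{-sd}\succeq0$ for $s>0$. Let $B$ be an open ball concentric with $D$ and of smaller radius, let $\chi$ be smooth and zero outside $B$, and let $\phi\in\mathcal K$. Then for all $x\in D$ and all $\omega$ on the whole manifold,
$$\Big|\int\chi(y)\phi(x,y)\,d\omega(y)\Big|^2\le C\operatorname{size}(\phi)^2\;e^{-d}[\omega].$$

*Proof.* (i) Multiplication by $e^{i\langle a,x\rangle}$ translates $\hat\omega$, so it has norm at most $C(1+|a|)^{(p+1)/2}$. Cutting off a smooth function and expanding it in a Fourier series gives the first claim.

We prove the second claim for all kernels of the form
$$\phi_0(x,y)+|x-y|\,\psi(x,y,v),\qquad v=\frac{x-y}{|x-y|}, \tag{3}$$
with $\phi_0$ and $\psi$ smooth. This form includes $\mathcal K$. Indeed, $d$ is smooth off the diagonal, and near the diagonal Taylor's formula gives $d^2=(x-y)^\top M(x,y)(x-y)$ with $M$ smooth and positive definite.

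Expand $\phi_0$ and $\psi$ in Fourier series in $(x,y)$. The coefficients decay rapidly, so by the first paragraph it suffices to treat the convolution kernels $\zeta(x-y)$ and $\zeta(x-y)|x-y|\psi(v)$, where $\zeta$ is a smooth cutoff. The first has a rapidly decaying Fourier transform. Split the second smoothly into pieces on the shells $|x-y|\asymp2^{-j}$. The transform of the $j$th piece is at most
$$C\|\psi\|_{C^{p+2}}\,2^{-j(p+1)}(1+2^{-j}|\xi|)^{-p-2}.$$
The sum over $j$ is at most $C\|\psi\|_{C^{p+2}}(1+|\xi|)^{-p-1}$. Fourier inversion and the Cauchy–Schwarz inequality give the bound.

(ii) We first show that $-d[\omega]\ge\gamma\|\omega\|^2$ when $\omega$ lives on $D^+$ and has total mass zero. For the Euclidean distance this follows from the identity $-d[\omega]=c_p\int|\hat\omega|^2|\xi|^{-p-1}d\xi$, with $c_p>0$ (Székely and Rizzo, 2013).

On a canonical manifold of curvature $\kappa$, (A2) gives $-d[\omega]=2\int\omega(H)^2d\Lambda(H)$. In the projective chart the half-spaces are the sets $\{\langle x,v\rangle>t\}$, and $\Lambda$ has density proportional to $(1+\kappa t^2)^{-(p+1)/2}$ in $(t,v)$. Only half-spaces that cut $D^+$ contribute, and on these the density is bounded below. So $-d[\omega]$ is at least a constant times its Euclidean value.

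For a rescaled Riemannian ball, $M$ tends smoothly to the identity as the ball shrinks. Hence $d-|x-y|$ has the form (3) with $\phi_0=0$ and $\psi\to0$ smoothly. The proof of (i), applied on $D^+$, reduces this case to the Euclidean one.

For any $\omega$ on $D$, we now have
$$b[\omega]=-d[\omega-\omega(D)\delta_o]\ge\gamma\|\omega-\omega(D)\delta_o\|^2.$$
Multiplying by a smooth function that equals one on $D$ and zero at $o$ shows that $b$ is coercive. With $g(x)=e^{-sr_x}$, the second kernel is $g(x)g(y)(e^{sb}-1)\succeq s\,g(x)g(y)\,b$, by the Schur product theorem. It is coercive because $1/g$ is smooth.

(iii) A Poisson process of half-spaces with intensity $s\Lambda$ cuts the manifold into cells $\Xi$. By (A2), $x$ and $y$ share a cell with probability $e^{-sd(x,y)}$. So $e^{-sd}[\omega]=\mathbb E\sum_\Xi\omega(\Xi)^2\ge0$. Taking $s=1/2$ also gives
$$e^{-d}[\omega]=\mathbb E\sum_\Xi e^{-d/2}[\,\omega|_\Xi\,],$$
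in which every term is nonnegative.

With positive probability there is a cell with $B\subset\Xi\subset D$. It suffices that no half-space cuts $B$ and that finitely many of them separate $\partial D$ from $B$. For this cell, (ii) and then (i) give
$$e^{-d/2}[\,\omega|_\Xi\,]\ge\gamma\|\,\omega|_\Xi\,\|^2\ge\gamma\operatorname{size}(\phi)^{-2}\big|(\chi\phi)[\delta_x,\omega|_\Xi]\big|^2.$$
The last bracket is the integral in the statement, because $\chi$ vanishes outside $\Xi$. ∎

### A.2 Proof of Theorem 1

For (a) and (c), add a base point at distance $r_{z_i}+c$ from node $i$, and put
$$G_{\kappa,c}(x,y)=\Gamma_\kappa\big(r_x+c,\ r_y+c,\ d(x,y)+c\big).$$
The matrix in the converse of (A1) is $(G_{\kappa,c}(z_i,z_j))+V_\kappa(c)I$. It therefore suffices to show that $G_{\kappa,c}$ is coercive. The restriction on distances for $\kappa>0$ holds once $\gamma$ is small. Note that $G_{\kappa,c}\in\mathcal K$, with coefficients that depend smoothly on $(\kappa,c)$.

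(a) By (A1), $G_{\kappa_0,0}\succeq0$. The derivative in $c$ at $(\kappa_0,0)$ is $\dot G=\operatorname{sn}_{\kappa_0}(r_x+r_y)-\operatorname{sn}_{\kappa_0}d$. If $\kappa_0=0$, then $\dot G=b$. If $\kappa_0=-s^2$, then
$$s\,\dot G=\sinh(sr_x)\sinh(sr_y)+s^2G_{\kappa_0,0}+\big(e^{-sd}-e^{-s(r_x+r_y)}\big).$$
In both cases Lemma 8(ii) gives $\dot G[\omega]\ge\gamma_0\|\omega\|^2$ for some $\gamma_0>0$. By Taylor's formula and Lemma 8(i),
$$G_{\kappa,c}[\omega]\ge\big(\gamma_0c-Cc^2-C|\kappa-\kappa_0|\big)\|\omega\|^2\ge\tfrac12\gamma_0c\,\|\omega\|^2$$
in the stated range, if $\gamma$ is small.

(c) We have $G_{0,c}=\frac12(r_x^2+r_y^2-d^2)+cb+c^2/2$. By Lemma 8(i) and (ii), this is coercive for large $c$. Fix such a $c$. By Lemma 8(i), $G_{\kappa,c}$ remains uniformly coercive for small $|\kappa|$.

(b) Rescale so that $\kappa_0=1$, and put $\beta=\pi/(\pi+2c)$. Then $\beta(d+c)<\pi$. With $t=\cos d$,
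$$\cos\beta(d+c)=\sin(\beta\arcsin t)=\beta t+\frac{\beta(1-\beta^2)}{3!}t^3+\frac{\beta(1-\beta^2)(9-\beta^2)}{5!}t^5+\cdots.$$
The coefficients are positive and $t$ is an inner product, so this kernel is positive semidefinite. Raising the diagonal of its matrix to one gives the Gram matrix of $n$ unit vectors at mutual angles $\beta(d(z_i,z_j)+c)$. Place them on the sphere of radius $1/\beta$. ∎

### A.3 Proof of Theorem 2

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_k$ be independent centered $d_1\times d_2$ matrices of norm at most one, and suppose that $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $v$. Then $\|\sum Z_k\|>\sqrt{2vx}+2x/3$ with probability at most $(d_1+d_2)e^{-x}$.

Take $v=n\rho$ and $x=\log(2n^2/\alpha)$. The threshold is then at most $\rho(n\epsilon-1)$. Apply the inequality to $A-\mathbb EA$. Since the diagonal of $Q$ is at most one, the first check in (2) fails with probability at most $2ne^{-x}$.

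Next, $\widehat Q^{(i)}$ is independent of row $i$, and it is the Gram matrix of vectors $f_j\in\mathbb R^{n-1}$ of length at most one. Apply the inequality, conditionally on $Y^{(i)}$, to $\sum_{j\ne i}(A_{ij}-\rho Q_{ij})f_j$. The check for row $i$ fails with probability at most $ne^{-x}$. The total is at most $(2n+n^2)e^{-x}\le\alpha$. ∎

### A.4 Competing Configurations

A *competitor* is a configuration $(z'_i,\nu'_i)$ on a canonical manifold. Write $Q'$ for its matrix and $d'_{ij}$ for its distances. Write $Q$ and $d_{ij}$ for the true ones, and put
$$\Delta=Q'-Q,\qquad a_i=\nu'_i-\nu_i,\qquad E_{ij}=\log(Q_{ij}/Q'_{ij}).$$
For all $i$ and $j$, including $i=j$,
$$d'_{ij}=d_{ij}+a_i+a_j+E_{ij},\qquad a_i\le|\nu_i|. \tag{4}$$

**Lemma 9.** Suppose that the true manifold is canonical and that both $Q$ and $Q'$ pass. Then for every $i$,
$$|\Delta_i|^2\le10n\epsilon,\qquad \Delta_i^\top Q^{(i)}\Delta_i\le24n^2\epsilon^2.$$

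*Proof.* Both matrices are positive semidefinite by Lemma 8(iii), with diagonal at most one. The row checks give $\Delta_i^\top\widehat Q^{(i)}\Delta_i\le4n^2\epsilon^2$. Since $Q'^{(i)}$ is a candidate in the definition of $\widehat Q^{(i)}$, we have $\|\widehat Q^{(i)}-Y^{(i)}\|_{\rm op}\le n\epsilon$. Hence, for $R\in\{Q,Q'\}$,
$$\Delta_i^\top R^{(i)}\Delta_i\le4n^2\epsilon^2+2n\epsilon|\Delta_i|^2. \tag{5}$$
The Cauchy–Schwarz inequality for the form $R$ gives $(R_i^\top\Delta_i)^2\le\Delta_i^\top R^{(i)}\Delta_i$. Also $|\Delta_i|^2=Q_i'^\top\Delta_i-Q_i^\top\Delta_i$. So $y=|\Delta_i|^2/(n\epsilon)$ satisfies $y^2\le16+8y$, which gives $y\le10$. Substitute this into (5). ∎

We need one local computation. Let $e_1,e_2$ be orthonormal tangent vectors at $x$, spanning a plane of sectional curvature $\sigma$. The *cross* of radius $r$ at $x$ consists of the four points $x_{\pm k}=\exp_x(\pm re_k)$, $k=1,2$. The standard expansion in normal coordinates gives $d(x_{\pm1},x_{\pm2})^2=2r^2-\sigma r^4/3+O(r^5)$ for all choices of sign. Therefore
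$$\Gamma_\kappa\big(r,r,d(x_{\pm1},x_{\pm2})\big)=\frac{(\sigma-\kappa)r^4}{6}+O(r^5), \tag{6}$$
and this expansion may be differentiated in $\kappa$.

**Lemma 10.** Consider a sequence of configurations on a complete Riemannian manifold of dimension at least two. Suppose that they satisfy (B2) and that their empirical distributions converge weakly to $F$. Consider competitors of curvatures $\kappa_n$ such that $|\Delta_i|^2/n\to0$, uniformly over nodes in compact subsets of $U$. Then $\kappa_n$ is bounded.

Suppose also that there are nodes $m=m_n$ in a compact subset of $U$ with $\limsup a_m\le0$. Then $U$ has constant sectional curvature, and $\kappa_n$ converges to it. Moreover $a_i\to0$ and $E_{ij}\to0$, uniformly over nodes in compact subsets of $U$.

*Proof.* We pass to subsequences freely. A *track* is a sequence of nodes whose positions converge to a point of $U$. Two tracks $i,j$ are *linked* if $E_{ij}\to0$.

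Given finitely many tracks and a point $x\in U$, there is a new track at $x$ that is linked to each of them. Indeed, each ball around $x$ holds a positive limiting fraction of the nodes. In each given row, only a vanishing fraction of the entries of $\Delta$ exceed any fixed threshold, while $Q_{ij}$ is bounded below on compact sets. Let the radius and the threshold decrease slowly.

If $i$ and $j$ are linked, then $|\nu'_i|+|\nu'_j|+d'_{ij}$ is bounded. So we may assume that $a_i$ has a finite limit $\bar a_i$ on each track considered. In the steps below, distances are limits. Linked tracks satisfy $d'_{ij}=d_{ij}+\bar a_i+\bar a_j$.

*Step 1: $\bar a_i\ge0$.* Place two tracks on opposite sides of $i$ along a short geodesic, with all three linked. The triangle inequality for $d'$ gives $\bar a_i\ge0$.

*Step 2: $\kappa_n$ is bounded.* Linked tracks have $d'\ge d$, so the diameter $\pi/\sqrt{\kappa_n}$ cannot tend to zero. This excludes $\kappa_n\to\infty$.

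In curvature $\kappa<0$, any four points satisfy Gromov's inequality
$$d'_{12}+d'_{34}\le\max\{d'_{13}+d'_{24},\ d'_{14}+d'_{23}\}+C|\kappa|^{-1/2},$$
with an absolute constant $C$ (Bridson and Haefliger, 1999, Chapter III.H). For four linked tracks, the terms $\bar a_i$ cancel. So $\kappa_n\to-\infty$ would force $d$ to satisfy the inequality with no error term. A small cross violates it, since its diagonals sum to $4r$ and its opposite sides sum to $(2\sqrt2+o(1))r$.

We may now assume that $\kappa_n\to\kappa_\infty$. Any four points of a canonical manifold embed isometrically in dimension three. Thus the limiting distances among four linked tracks are realized in $\mathcal M^3(\kappa_\infty)$.

*Step 3: $\bar a_i=0$ on every track.* Step 1 gives $\bar a_m=0$. Suppose that $\bar a_j=0$, that $i$ is linked to $j$, and that both lie in a small convex open ball in $U$. Add tracks $k,l$ so that $k,j,i,l$ lie in this order on a minimizing geodesic, with $d_{kj}>0$, $d_{il}>0$ and all pairs linked. Since $\bar a_j=0$,
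$$d'_{ki}=d'_{kj}+d'_{ji},\qquad d'_{kl}=d'_{kj}+d'_{jl}.$$
So in $\mathcal M^3(\kappa_\infty)$, both $i$ and $l$ lie on the minimizing continuation of the geodesic from $k$ through $j$. That geodesic is unique because $0<d'_{kj}<d'_{kl}$. Hence $d'_{il}=|d'_{jl}-d'_{ji}|$, which reads
$$(d_{il}+\bar a_l)+\bar a_i=|(d_{il}+\bar a_l)-\bar a_i|.$$
Since $d_{il}+\bar a_l>0$, we get $\bar a_i=0$. As $U$ is connected, any track can be joined to $m$ by a finite chain of such pairs.

*Step 4: all tracks are linked.* Given $i$ and $j$, take $k$ at the location of $i$ and linked to both. Then $d'_{ik}=0$, so $d'_{ij}=d'_{kj}=d_{ij}$. Steps 3 and 4 give the uniform convergence, since any sequence of nodes in a compact subset of $U$ contains a track.

*Step 5: the curvature.* Place tracks at a point $x\in U$ and on a small cross at $x$. Since $d'=d$, the point $x$ remains the midpoint of $x_1$ and $x_{-1}$. By (A1) with base point $x$,
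$$\Gamma_{\kappa_\infty}\big(r,r,d(x_1,x_2)\big)+\Gamma_{\kappa_\infty}\big(r,r,d(x_{-1},x_2)\big)=0.$$
This is the median equation of Wilkins-Reeves and McCormick. Letting $r\to0$ in (6) gives $\sigma=\kappa_\infty$. ∎

### A.5 Proof of Theorem 3

By Theorem 2, it suffices to prove the second inclusion whenever the true $Q$ passes. Suppose that no $h$ and $K$ work. Then there is a sequence of configurations, graphs and competitors such that both $Q$ and $Q'$ pass, the empirical distributions converge to $F$, and
$$\eta+\epsilon\to0,\qquad |\kappa_n-\kappa_0|/(\eta+\epsilon)\to\infty.$$

Let node $m$ attain $\eta$. By (4), $a_m\le\eta$, so Lemmas 9 and 10 apply. We may assume that $z_m\to z_*\in U_0$. Let $B$ be a small open ball around $z_*$ whose closure lies in $U$, and in an open hemisphere if $\kappa_0>0$. Put
$$\tau=|\kappa_n-\kappa_0|+\max_{z_i\in B}|a_i|.$$
Then $\tau\to0$ and $\eta+\epsilon=o(\tau)$. In this proof, $\operatorname{sn}$ and $\operatorname{cs}$ refer to curvature $\kappa_0$.

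Let $\chi$ be smooth, positive on $B$ and zero elsewhere. Let $\mu_n$ give node $j$ the mass $e^{2\nu_j}\chi(z_j)/n$. Viewing measures on nodes as measures on $\bar B$, we pass to a subsequence along which
$$\mu_n\to\mu,\qquad (a/\tau)\,\mu_n\to u\,\mu,\qquad (\kappa_n-\kappa_0)/\tau\to k.$$
The first two limits are weak, and $u$ is a function with $|u|\le1$. Since $e^{-2\bar\nu}\chi F\le\mu\le\chi F$, the measure $\mu$ has the same null sets as volume on $B$.

*Step 1: the errors $E_{ij}$ are negligible.* We claim that
$$\int E_{ij}^2\,d\mu_n(j)=O(\epsilon),\qquad \int\phi(z_i,z_j)E_{ij}\,d\mu_n(j)=O(\epsilon), \tag{7}$$
uniformly over $z_i\in B$ and over $\phi\in\mathcal K$ of bounded size.

By Lemma 10, $E_{ij}\to0$ uniformly on $B$, so $E_{ij}=-\Delta_{ij}/Q_{ij}+O(\Delta_{ij}^2)$. The term $j=i$ contributes $O(1/n)=O(\epsilon)$. Lemma 9 now gives the first bound, and shows that the second integral equals
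$$-e^{-\nu_i}\int\chi(y)\phi(z_i,y)e^{d(z_i,y)}\,d\omega(y)+O(\epsilon),\qquad \omega=\frac1n\sum_{j\ne i}e^{\nu_j}\Delta_{ij}\,\delta_{z_j}.$$
Here $e^{-d}[\omega]=n^{-2}\Delta_i^\top Q^{(i)}\Delta_i\le24\epsilon^2$. Lemma 8(iii) completes the proof of (7).

*Step 2: a linearized inequality.* Take any sequence of nodes $i$ in $B$ with $z_i\to x_0\in\bar B$ and $a_i/\tau\to u_0$. Let $r_x$ and $X$ be as in (A1) with base point $x_0$, and let $X_n$ be the map with base point $z_i$. In a smooth orthonormal frame, $X_n\to X$ with all derivatives.

Let $\psi$ be smooth with $\int\psi X\,d\mu=0$. The matrix $\int XX^\top d\mu$ is invertible. So there are vectors $v_n\to0$ such that $\psi_n=\psi-\langle v_n,X_n\rangle$ satisfies $\int\psi_nX_n\,d\mu_n=0$. By (A1) for the competitor,
$$\iint\Gamma_{\kappa_n}(d'_{ij},d'_{il},d'_{jl})\,\psi_n(z_j)\psi_n(z_l)\,d\mu_n(j)\,d\mu_n(l)\ge0.$$

Use (4) to expand the integrand around $(\kappa_0,d_{ij},d_{il},d_{jl})$.

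- The constant term is $\langle X_n(z_j),X_n(z_l)\rangle$, which integrates to exactly zero.
- The terms linear in $E$ are $\operatorname{sn}(d_{ij})\operatorname{cs}(d_{il})E_{ij}$, the same with $j$ and $l$ exchanged, and $-\operatorname{sn}(d_{jl})E_{jl}$. By (7), they contribute $O(\epsilon)$.
- The second-order remainder contributes $O(\tau^2+\epsilon)$, again by (7).

Divide by $\tau$ and pass to the limit. We obtain $\iint L(x,y)\psi(x)\psi(y)\,d\mu\,d\mu\ge0$, where
$$L(x,y)=u_0\operatorname{sn}(r_x+r_y)+u(x)T(x,y)+u(y)T(y,x)+k\,\dot\Gamma(x,y),$$
$$T(x,y)=\operatorname{sn}r_x\operatorname{cs}r_y-\operatorname{sn}d(x,y),\qquad \dot\Gamma(x,y)=\partial_\kappa\Gamma_\kappa(r_x,r_y,d(x,y))\big|_{\kappa=\kappa_0}.$$

Since $L$ is bounded, the inequality extends by density to every $\psi\in L^1(\mu)$ with $\int\psi X\,d\mu=0$. Now let $\psi$ concentrate on shrinking balls around finitely many $\mu$-Lebesgue points of $u$. In both approximations the constraint is restored by subtracting a linear function of $X$ that tends to zero. We conclude that
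$$L[\omega]\ge0\quad\text{whenever }\int X\,d\omega=0\text{ and }\omega\text{ is supported on Lebesgue points of }u. \tag{8}$$

*Step 3: $u=0$.* Take $i=m$, so that $x_0=z_*$ and $u_0\le0$. On almost every geodesic through $z_*$, almost every point of $B$ is a Lebesgue point. Choose three such points on one geodesic, with $w$ on one side of $z_*$ and $x,y$ on the other, and with $0<r_x<r_y$. Write $f_x=\delta_x/\operatorname{sn}r_x$. The measures $f_w+f_x$ and $f_w+f_y$, and their linear combinations, are admissible in (8).

Along this geodesic, $\Gamma_\kappa(r_x,r_y,d(x,y))$ is the product of the values of $\operatorname{sn}_\kappa$ at the signed coordinates of the two points, for every $\kappa$. For admissible $\omega$ on the geodesic, $\Gamma_\kappa[\omega]$ is thus a square that vanishes at $\kappa_0$, and so $\dot\Gamma[\omega]=0$. The addition formula for $\operatorname{sn}$ then gives
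$$L[f_w+f_x]=4u_0\,\frac{\operatorname{sn}(r_w+r_x)}{\operatorname{sn}r_w\,\operatorname{sn}r_x},\qquad L[f_x-f_y]=4u(x)\,\frac{\operatorname{sn}(r_y-r_x)}{\operatorname{sn}r_x\,\operatorname{sn}r_y}.$$

The first formula and (8) force $u_0=0$. The nonnegative quadratic form $L$ then vanishes at $f_w+f_x$ and at $f_w+f_y$, so it vanishes at their difference. The second formula gives $u(x)=0$. Hence $u=0$ almost everywhere, and (8) holds with $u\equiv0$ for measures supported anywhere in $B$.

*Step 4: $k=0$.* With $i=m$ we now have $L=k\dot\Gamma$. Take a small cross at $z_*$, and put $\omega_1=\delta_{x_1}+\delta_{x_{-1}}$ and $\omega_2=\delta_{x_2}+\delta_{x_{-2}}$. Both are admissible, and $\dot\Gamma[\omega_1]=\dot\Gamma[\omega_2]=0$ as in Step 3. By (6),
$$\dot\Gamma[\omega_1\pm\omega_2]=\mp\tfrac43r^4+O(r^5).$$
Both signs occur, so (8) forces $k=0$.

*Step 5: the contradiction.* Apply Step 2 to a node $i$ that maximizes $|a_i|$ in $B$. Since $k=0$, the definition of $\tau$ gives $|u_0|=1$. As $u=0$, inequality (8) becomes
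$$u_0\int\operatorname{sn}r\,d\omega\int\operatorname{cs}r\,d\omega\ge0\qquad\text{whenever }\int X\,d\omega=0.$$

The functions $\operatorname{sn}r$, $\operatorname{cs}r$ and the coordinates of $X$ are linearly independent on $B$. To see this, use polar coordinates $(r,v)$ at $x_0$. A relation $(\langle\xi,v\rangle+\beta)\operatorname{sn}r+\beta'\operatorname{cs}r=0$ on an open set forces $\beta'=0$, and also $\langle\xi,v\rangle+\beta=0$ on an open subset of the unit sphere. Since $p\ge2$, this gives $\xi=0$ and $\beta=0$.

So there is an $\omega$ on $B$ with $\int X\,d\omega=0$, $\int\operatorname{sn}r\,d\omega=1$ and $\int\operatorname{cs}r\,d\omega=-u_0$. It violates the inequality. ∎

### A.6 Proofs of Theorem 4 and Corollary 5

*Part (a).* Let $t=\min\{1,|\nu_1|,\dots,|\nu_n|\}$, which we may assume positive. Theorem 1(a) or 1(b) gives a constant $c\le2t$ and a curvature $\kappa$ with $|\kappa-\kappa_0|\ge\gamma t$ in which $d+c$ is realizable. The configuration $(z'_i,\nu_i+c/2)$ generates the same law as the true one. So $\mathcal C$ contains both $\kappa$ and $\kappa_0$ with probability at least $1-2\alpha$.

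*Part (b).* Let $I$ be a set of $\lfloor\sqrt n\rfloor$ nodes in $U_0$, and put $t=\gamma_1\sqrt{\log n/(n\rho)}$. Let $P_0$ be the law with effects $-t$ on $I$ and $-1$ elsewhere. For $m\in I$, obtain $P_m$ by raising $\nu_m$ to zero, and put $\mathcal L_m=dP_m/dP_0$.

Multiplying an edge probability $P$ by $e^t$ has chi-square divergence $(e^t-1)^2P/(1-P)$. This is at most $C\rho t$ for a pair inside $I$, and at most $C\rho t^2$ for other pairs. For small $\gamma_1$ and large $n$, it follows that
$$\mathbb E_0\mathcal L_m^2\le\exp\{C\rho(nt^2+\sqrt n\,t)\}\le n^{1/4}.$$
Distinct rows share one edge, so $\mathbb E_0\mathcal L_m\mathcal L_{m'}\le1+Ct$ for $m\ne m'$. The average of the $P_m$ therefore has chi-square divergence at most $n^{1/4}/|I|+Ct\to0$ from $P_0$. Apply part (a) under $P_0$, with $c=2t$. Its conclusion holds up to $o(1)$ under the average, and hence under some $P_m$.

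*Part (c).* Write $\theta_i=e^{\nu_i}$, $t=\gamma_1n^{-1/2}$, $\theta_*=1-t$ and $k=\lceil\log n\rceil$. Let $\pi$ be the law of $\theta_i$ conditioned on $[\theta_*,1]$. Let $\pi'$ be its $k$-point Gauss quadrature. This is a probability measure on the same interval, with the same moments up to order $2k-1$.

The distance from 1 to the largest atom of $\pi'$ is the minimum of $\int(1-\theta)g^2d\pi/\int g^2d\pi$ over nonzero polynomials $g$ of degree less than $k$. For large $n$, the density of $\pi$ is within a factor of two of uniform. The largest zero of the $k$th Legendre polynomial is at most $1-\gamma/k^2$ (Szegő, 1975, §6.21). Hence $\pi'$ is supported below $1-\gamma t/k^2$. If we replace $\pi$ by $\pi'$ in the law of every effect, part (a) gives the claimed bound.

It remains to show that this replacement changes the law of $A$ by $o(1)$ in total variation. We make it for one node $i$ at a time, conditionally on all positions and on the other effects. Only row $i$ is affected. Its entries are Bernoulli$(\theta_iq_j)$, where $q_j=\theta_je^{-d_{ij}}$. Their likelihood ratios with respect to $\theta_i=\theta_*$ satisfy
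$$\mathbb E_*\mathcal L_\theta\mathcal L_{\theta'}=\prod_{j\ne i}\big(1+(\theta-\theta_*)(\theta'-\theta_*)y_j\big),\qquad y_j=\frac{q_j}{\theta_*(1-\theta_*q_j)}\le2+\frac2{t+d_{ij}}.$$

Since the density is bounded and $p\ge2$, we have $\mathbb E[1/d_{ij}\mid z_i]\le C$. By Bernstein's inequality, with probability tending to one, $\sum_{j\ne i}1/(t+d_{ij})\le Cn$ for all $i$. This event depends only on the positions, and $C$ does not depend on $\gamma_1$. For small $\gamma_1$ we then have $t^2\sum_jy_j\le1$.

Expand the product and integrate both arguments against $\pi-\pi'$. Terms of degree below $2k$ vanish, so
$$\mathbb E_*\Big(\int\mathcal L_\theta\,d(\pi-\pi')\Big)^2\le\sum_{l\ge2k}\frac{(t^2\sum_jy_j)^l}{l!}\le\frac2{(2k)!}=o(n^{-2}).$$
Summing the resulting total variation bounds over the $n$ nodes completes the proof. ∎

*Proof of Corollary 5.* Suppose that zero is in the support of $F_\nu$. Take $U$ to be a ball on which the density is positive and $U_0$ a smaller closed ball. Then $\eta\to0$ in probability, and Theorem 3 at level $1-\min(\alpha,1/n)$ gives statement 1.

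For each $t>0$, a positive fraction of the nodes have mutual connection probabilities at least $e^{-t}$. An Erdős–Rényi graph with $N$ nodes and edge probability $e^{-t}$ has clique number $(2/t+o_P(1))\log N$ (Grimmett and McDiarmid, 1975). This gives statement 3.

If zero is not in the support, then statement 1 fails by Theorem 4(a). All edge probabilities are also bounded away from one, so statement 3 fails by the same result on clique numbers. ∎

### A.7 Proof of Theorem 6

*Part (a).* If the claim fails, there is a sequence in which $Q$ and $Q'$ pass, the empirical distributions converge to $F$, $q\epsilon\to0$ and $|\kappa_n-\kappa_0|>t$. By Lemmas 9 and 10, $\kappa_n$ is bounded. Fix a closed ball in $U$. By the second part of Lemma 10, there is $a_0>0$ such that eventually $a_j\ge a_0$ for every node in this ball. Also $a_j\le\bar\nu$ by (4).

Fix a small $\zeta>0$ and a node $i$ near the center of the ball. By Lemma 9 and the pigeonhole principle, there are $a\in[a_0,\bar\nu]$ and a set $S$ of at least $\gamma(\zeta)n$ nodes $j$ such that
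$$d_{ij}\le\zeta,\qquad |E_{ij}|\le1,\qquad a\le a_j\le a+\zeta.$$
The triangle inequality through $i$ bounds $d'$, and hence $E$, on $S\times S$. So $|E_{jl}|\le C|\Delta_{jl}|$ there, and $\sum_{j,l\in S}E_{jl}^2\le Cn^2\epsilon$.

Write $V=V_{\kappa_n}$. The matrix $W=(V(d'_{jl}))_{j,l\in S}$ has zero diagonal and rank at most $q+2$. Decompose it as
$$W=V(2a)\mathbf 1\mathbf 1^\top+W_1+W_2,\qquad (W_1)_{jl}=V(d_{jl}+a_j+a_l)-V(2a).$$
Then $\|W_2\|_F\le Cn\sqrt\epsilon$.

To bound $W_1$, let $\|R\|_{\rm f}$ be the infimum of $\max_j|f_j|\max_l|g_l|$ over factorizations $R_{jl}=\langle f_j,g_l\rangle$. This norm is submultiplicative for entrywise products, and the trace norm of $R$ is at most $|S|\,\|R\|_{\rm f}$. By (A2), the matrix $d_{ij}+d_{il}-d_{jl}$ is positive semidefinite, with diagonal at most $2\zeta$. Hence $R_{jl}=d_{jl}+a_j+a_l-2a$ has $\|R\|_{\rm f}\le6\zeta$. Expanding $V$ in a power series around $2a$ gives $\|W_1\|_{\rm f}\le C\zeta$.

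Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $W$. Then
$$0=\operatorname{tr}\Pi W\ge|S|\,V(2a)-C\zeta|S|-Cn\sqrt{(q+3)\epsilon}.$$
So $V(2a)\le C\zeta+o(1)$.

On the other hand, some pair in $S$ has $|E_{jl}|\le\zeta$, and thus $d'_{jl}=2a+O(\zeta)$. Every distance $x$ in a canonical manifold satisfies $V(x)\ge2x^2/\pi^2$. Hence $V(2a)\ge8a_0^2/\pi^2-C\zeta$, which is a contradiction for small $\zeta$.

*Part (b).* Let the positions occupy $N$ sites, and put $M=\lfloor q/N\rfloor\to\infty$. Define $c'$ by
$$1-e^{-c'}=(1-e^{-c})\frac{M}{M-1},$$
so that $c'=c(1+O(1/M))$. Replace each site $x$ by $M$ points $(x,\sigma)$, each at distance $r_x+c$ from a base point. Points from different sites are at distance $d(x,y)+c$, and distinct points from one site are at distance $c'$.

The matrix in the converse of (A1) has entries
$$G_{\kappa,c}(x,y)+1\{x=y\}\big(V_\kappa(c)-V_\kappa(c')+V_\kappa(c')1\{\sigma=\sigma'\}\big).$$
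By Section A.2, the matrix of $G_{\kappa,c}$ on the $N$ sites has smallest eigenvalue at least $\gamma c$. Also $V_\kappa(c)-V_\kappa(c')=O(c^2/M)$. The full matrix is therefore positive semidefinite for large $M$, and the points embed in $\mathcal M^q(\kappa)$.

Draw independent uniform labels $\sigma_i\in\{1,\dots,M\}$, and place node $i$ at $(z_i,\sigma_i)$ with effect $\nu_i+c/2$. Let $P_{ij}=\rho Q_{ij}$. Edge probabilities between sites are unchanged. Within a site they become $P_{ij}(1+\beta h_{ij})$, where
$$h_{ij}=1\{\sigma_i=\sigma_j\}-1/M,\qquad \beta=e^c(1-e^{-c'})=O(c).$$
Put $W_{ij}=\beta^2\,1\{z_i=z_j\}P_{ij}/(1-P_{ij})$. Expanding the geometric series shows that $W\succeq0$, and we have $W_{ii}\le Cw_i$.

Let $\mathcal L_\sigma$ be the likelihood ratio of labeling $\sigma$ with respect to the true law $P_0$. Let $\sigma'$ be an independent labeling, with matrix $h'\succeq0$. By the Schur product theorem, $\sum_{i,j}W_{ij}h'_{ij}\ge0$. Therefore
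$$\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}=\prod_{i<j}(1+W_{ij}h_{ij}h'_{ij})\le\exp\Big(\frac{\operatorname{tr}W}{2M}+\sum_{g=1}^MR_g\Big),\qquad R_g=\sum_{i<j:\ \sigma_i=\sigma_j=g}W_{ij}h'_{ij}.$$

Fix $\sigma$ and put $s_g=\sum_{\sigma_i=g}W_{ii}$. Factorizing $W$ and $h'$, we can write $W_{ij}h'_{ij}=\langle Z_i,Z_j\rangle$ for independent centered vectors with $|Z_i|^2\le W_{ii}$. The $R_g$ are independent and centered, and $2|R_g|\le|\sum_{\sigma_i=g}Z_i|^2+s_g$. By the bounded differences inequality, the norm of this sum exceeds $\sqrt{s_g}(1+x)$ with probability at most $e^{-x^2/2}$. So $R_g$ has subexponential norm $O(s_g)$, and $\mathbb E_{\sigma'}e^{R_g}\le e^{Cs_g^2}$ when $s_g$ is small.

By assumption,
$$\mathbb E_\sigma\sum_gs_g^2\le\sum_iW_{ii}^2+\frac{(\operatorname{tr}W)^2}M\to0,\qquad \frac{\operatorname{tr}W}M\to0.$$
So there is an event $\mathcal G$ of labelings, with probability tending to one, on which $\sum_gs_g^2=o(1)$. The truncated ratio $\tilde{\mathcal L}=\mathbb E_\sigma[\mathcal L_\sigma1_{\mathcal G}]$ satisfies $\mathbb E_0\tilde{\mathcal L}\to1$ and $\mathbb E_0\tilde{\mathcal L}^2\le1+o(1)$. Hence the mixture is within $o(1)$ of $P_0$ in total variation. ∎

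### A.8 Proof of Corollary 7

The bound on the size follows from Theorem 2. If the claim about power fails, there is a sequence in which both $Q$ and a competitor $Q'$ pass, $\eta+\epsilon\to0$, and the empirical distributions converge to $F$. We show that $|\Delta_i|^2=o(n)$ along any track $i$. Lemma 10 then implies that $U$ has constant curvature, which is a contradiction.

Extend $\Delta_i$ to $\mathbb R^n$ by a zero in position $i$. Its entries are bounded by one. The proof of (5) used positive semidefiniteness only for $Q'$, so $\Delta_i^\top Q'\Delta_i=o(n^2)$. By the Cauchy–Schwarz inequality, the entries of $Q'\Delta_i$ are uniformly $o(n)$. Since $\|Q'-Q\|_{\rm op}\le2n\epsilon$, it follows that $|Q\Delta_i|=o(n^{3/2})$.

Every ball in $U$ holds a positive limiting fraction of the nodes. So there are nodes $k$ with $d_{ik}\to0$ and $(Q\Delta_i)_k=o(n)$. The rows $e^{-\nu_i}Q_{i\cdot}$ and $e^{-\nu_k}Q_{k\cdot}$ differ by at most $d_{ik}$ in each entry, so $(Q\Delta_i)_i=o(n)$ as well. Therefore $|\Delta_i|^2=(Q'\Delta_i)_i-(Q\Delta_i)_i=o(n)$. ∎
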